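# Multiply Robust Difference-in-Differences Estimation for Every Counterfactual Border

Claude

*Autonomous unpublished manuscript*

## Abstract

When exposure to a local tax is the distance to the nearest untaxed seller, a causal effect curve describes a world in which all stores are equally far from one. A policymaker can only move the border or charge tolls. We ask how well a difference-in-differences (DiD) study of one border determines the effects of all others. We give a necessary and sufficient condition for the natural identification formula and construct a multiply robust estimator. Although the curve is estimable only at a nonparametric rate, our estimator is root-$n$ consistent and efficient simultaneously over every enlargement of the taxed region and every toll schedule, with no restriction on the length or shape of the new border. For untaxed sets inside the city we find the exact minimax rates, which are parametric precisely below box dimension $3/2$. If the density of store locations has no regularity, the worst-case cost is a factor of $\sqrt{\log n}$.

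## 1 Introduction

The effect of a local policy often depends on how easily it can be avoided. Hettinger, Lee and Mitra (2024a), henceforth HLM, study this dependence for the Philadelphia beverage tax. Their estimand, the average dose effect on the treated $ADT(\delta)$, is the effect of the tax if every city store were $\delta$ miles from an untaxed one. They estimate it at rate $n^{-2/5}$, and they name two ways of changing the exposure: extending the tax geographically and introducing tolls.

Neither of these gives all stores a common intermediate exposure. A new border changes each store's exposure by an amount that depends on where the store is. There are infinitely many borders, and the one of interest is usually chosen after the data have been seen. This raises the question of whether the effects of all borders can be estimated at once, and at what rate.

Root-$n$ estimation for a single intervention that spreads exposures over a continuum is well understood (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). DiD versions cover random reassignment of doses (Hettinger et al., 2024b) and exponential tilts (Jetsupphasuk et al., 2025). Balkus et al. (2024) treat a given intervention acting through an exposure mapping. Uniform inference is available along one-parameter families (Kennedy, 2019; Díaz and Hejazi, 2020). In spatial settings, Lee et al. (2023) consider the counterfactual in which neighboring regions are also taxed, and Pollmann (2020) studies effects by distance from treatment sites.

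Policy learning does treat large classes. Root-$n$ guarantees hold for binary treatments and rules of bounded VC dimension (Kitagawa and Tetenov, 2018; Athey and Wager, 2021), whereas the kernel method for deterministic dose rules gives slower rates (Kallus and Zhou, 2018). These results do not cover the class of all borders. The weight needed for a border involves the *density* of the new exposure, and two nearly identical borders can have very different densities at a given distance.

In this work, we show that every such density is a mixture, with controlled mass, of densities attached to single straight rays. Rays form a finite-dimensional family, so one bound controls all borders. The geometric idea comes from the theory of parallel sets (Kneser, 1951; Stachó, 1976; Rataj and Winter, 2010), and the use of convex hulls for empirical processes is classical (Dudley, 1987). To our knowledge, the resulting simultaneous inference and minimax rates are new.

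Section 2 develops identification, estimation and inference. Section 3 gives the optimal rates, Section 4 applies the results to the choice of a tax zone, and Section 5 discusses limitations.

## 2 Methods

### 2.1 Setting

We observe $n$ independent copies of $O=(\mathbf X,A,AS,Y_0,Y_1)$. Here $\mathbf X$ holds covariates, $A$ indicates a taxed store, and $\Delta Y=Y_1-Y_0$ is the outcome trend. A taxed store has location $S$ in a city $\mathbb S\subset\mathbb R^2$. The city is a finite union of compact convex polygons $\mathbb S_j$ with disjoint nonempty interiors. We write $p=P(A=1)$ and $E_1=E[\,\cdot\mid A=1]$.

Distance ceases to matter beyond a known range $R$. The observed exposure is $D=\min\{R,\operatorname{dist}(S,U_0)\}$, where $U_0$ is the actual untaxed region.

A *map* $U$ is a finite set of untaxed outlets $u\in\mathbb R^2$, each with a toll $c_u\in[0,R]$ expressed as a distance. It assigns the exposure
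$$d_U(s)=\min\Big\{R,\ \min_{u\in U}\,(|s-u|+c_u)\Big\}.$$
In the potential outcome notation of HLM, our target is the **A**verage **M**ap Effect on the **T**reated,
$$AMT(U)=E_1\big[Y_1^{(1,d_U(S))}-Y_1^{(0,\emptyset)}\big].$$

For $0<\gamma\le1$ and a constant $L$, let $\mathcal U_\gamma$ contain all maps satisfying
$$\operatorname{area}\{s\in\mathbb S:\operatorname{dist}(s,U)\le t\}\le Lt^\gamma\qquad(0<t\le R).\tag{1}$$
Let $\mathcal U^0_\gamma$ be its toll-free members. The number of outlets is unrestricted.

If $L$ is at least the total perimeter of the polygons, then $\mathcal U_1$ contains **every** map with no outlet in the interior of the city. Outlets inside the city satisfy (1), for a suitable $L$, when they lie on a set that can be covered by $O(t^{\gamma-2})$ discs of radius $t$. Thus $2-\gamma$ plays the role of a box dimension.

Working with finite maps loses nothing. Any untaxed region satisfying (1) has a finite subset whose exposures are within $1/n$ of its own on $\mathbb S$. Under Assumption 6 below, all rates and bands therefore extend to regions with an extra error of $O(1/n)$.

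### 2.2 Identification

Let $\lambda$ be Lebesgue measure on $(0,R)$ plus a unit mass at $R$. Define
$$\mu_1(\delta,\mathbf x)=E_1[\Delta Y\mid D=\delta,\mathbf X=\mathbf x],\qquad \mu_0(\mathbf x)=E[\Delta Y\mid A=0,\mathbf X=\mathbf x],$$
$$\kappa(\delta,s,\mathbf x)=E_1\big[Y_1^{(1,\delta)}-Y_0^{(0,\emptyset)}\mid S=s,\mathbf X=\mathbf x\big].$$
We take $\kappa$ to be bounded and uniformly Lipschitz in $\delta$. The first four assumptions are those of HLM, with two-sided bounds in the second.

**Assumption 1 (Potential Outcomes).** There is no anticipation, a store's outcomes depend on the policy only through its own tax status and exposure, and consistency holds.

**Assumption 2 (Positivity).** The propensity $\pi_A(\mathbf x)=P(A=1\mid\mathbf x)$ lies in $[\epsilon,1-\epsilon]$. Among the treated, $D$ has a conditional $\lambda$-density $\pi_D(\delta\mid\mathbf x)\in[\epsilon,K]$.

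**Assumption 3 (Parallel Trends Between Groups).** $E[Y_1^{(0,\emptyset)}-Y_0^{(0,\emptyset)}\mid A,\mathbf X]$ does not depend on $A$.

**Assumption 4 (Parallel Trends Between Doses).** $E_1[\kappa(\delta,S,\mathbf X)\mid D=\delta,\mathbf X]=E_1[\kappa(\delta,S,\mathbf X)\mid\mathbf X]$ for $\lambda$-almost all $\delta$.

These identify the curve. A map gives different exposures to different places, and so it needs more.

**Assumption 5 (Location-Invariant Dose Contrasts).** The difference $\kappa(\delta,s,\mathbf x)-\kappa(\delta',s,\mathbf x)$ does not depend on $s$, up to null sets.

**Theorem 1 (Identifiability).** *Under Assumptions 1–4, the identity*
$$E_1\big[Y_1^{(1,d_U(S))}-Y_1^{(0,\emptyset)}\mid\mathbf X\big]=E_1\big[\mu_1(d_U(S),\mathbf X)\mid\mathbf X\big]-\mu_0(\mathbf X)\tag{2}$$
*holds almost surely for every map if and only if Assumption 5 holds. In that case*
$$AMT(U)=\Psi(U):=E_1[\mu_1(d_U(S),\mathbf X)-\mu_0(\mathbf X)].$$

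The proof is in Web Appendix A. Assumption 5 allows location-specific trends, provided they average to zero at each observed distance, and it places no further restriction on the observed data. The remaining theorems concern the observable functional $\Psi$.

### 2.3 Multiply Robust Estimator

We need one nuisance function beyond those of HLM: the density $\pi_S(s\mid\mathbf x)$ of $S$ among treated stores.

**Assumption 6 (Regularity).**

(i) $|\Delta Y|\le K$, and $\mu_1$ is $K$-Lipschitz in $\delta$.

(ii) $\pi_S(s\mid\mathbf x)=\sum_j1\{s\in\mathbb S_j\}q_j(s,\mathbf x)$, where $0\le q_j\le K$ and $|q_j(s,\mathbf x)-q_j(s',\mathbf x)|\le\Lambda|s-s'|^\alpha$ on $\mathbb R^2$, for some $\alpha\in(0,1]$ and $\Lambda\ge1$.

The density may jump between districts or vanish, and $\alpha$ may be arbitrarily small. Throughout, $C$ denotes constants that do not depend on $n$ or $U$.

Let $V_u$ be the set of points in the plane at which outlet $u$ minimizes $|s-u|+c_u$. This set is star-shaped about $u$. Hence, for a unit vector $\omega$, the set
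$$\{r\in[0,R-c_u]:u+r\omega\in V_u\cap\mathbb S_j\}$$
is either empty or an interval $[a,b]$. When $b>0$, we call $\rho=(j,u,\omega)$ a *ray* of length $b$. Let $M_U$ be the measure on rays that counts the pairs $(j,u)$ and uses arc length in $\omega$. For $\delta<R$, put
$$k_\rho(\delta,\mathbf x)=(\delta-c_u)\,1\{a\le\delta-c_u\le b\}\,q_j\big(u+(\delta-c_u)\omega,\mathbf x\big).$$

**Theorem 2 (Ray Decomposition and EIF).** *Suppose Assumptions 2 and 6 hold.*

*(i) Given $\mathbf X=\mathbf x$ and $A=1$, the exposure $d_U(S)$ has $\lambda$-density*
$$\pi_U(\delta\mid\mathbf x)=\int k_\rho(\delta,\mathbf x)\,dM_U(\rho)\quad(\delta<R),\qquad \pi_U(R\mid\mathbf x)=\int_{\{d_U=R\}}\pi_S(s\mid\mathbf x)\,ds.\tag{3}$$

*(ii) For all $U\in\mathcal U_\gamma$ and $0<t\le R$,*
$$M_U\{t<b\le2t\}\le Ct^{\gamma-2}.\tag{4}$$

*(iii) The nonparametric efficient influence function (EIF) of $\Psi(U)$ is $\phi_U=\{g_U-A\Psi(U)\}/p$, where*
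$$\begin{aligned}g_U={}&A\Big[\mu_1(d_U(S),\mathbf X)-\mu_0(\mathbf X)+\frac{\pi_U(D\mid\mathbf X)}{\pi_D(D\mid\mathbf X)}\{\Delta Y-\mu_1(D,\mathbf X)\}\Big]\\&-(1-A)\frac{\pi_A(\mathbf X)}{1-\pi_A(\mathbf X)}\{\Delta Y-\mu_0(\mathbf X)\}.\end{aligned}$$

The proof is in Web Appendix B. Part (iii) has the familiar form for a modified treatment policy, with the control term of Sant'Anna and Zhao (2020). Uniformity comes from parts (i) and (ii). A ray of length about $t$ has $\|k_\rho\|_2\le Ct^{3/2}$, so all rays of that length together contribute noise of order $t^{\gamma-1/2}/\sqrt n$. This is summable over dyadic $t$ exactly when $\gamma>1/2$.

Let $t_m=R2^{-m}$ and $m_n=\lceil\log_2n\rceil$. A superscript $[m]$ means that rays with $b\le t_m$ are omitted from (3). The estimator is computed as follows.

1. Split the sample into a fixed number of equal folds. For each fold, fit $\hat\mu_1,\hat\mu_0,\hat\pi_A,\hat\pi_D,\hat\pi_S$ on the others. The fits must obey the bounds in Assumptions 2 and 6, with $|\hat\mu_0|,|\hat\mu_1|\le K$.
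2. For a map $U$, compute $\hat\pi_U^{[m_n]}$ by substituting $\hat\pi_S$ in (3).
3. Substitute these fits in $g_U$ to obtain $\hat g_U=\hat g_U^{[m_n]}$, and set $\hat\Psi(U)=\sum_i\hat g_U(O_i)/\sum_iA_i$.

The same fits serve every map, and there is no bandwidth to choose. No ray is omitted when all outlets are farther than $R/n$ from the city.

We measure nuisance errors by the following quantities, maximized over folds:
$$s_n^2=\sup_\delta E_1(\hat\mu_1-\mu_1)^2(\delta,\mathbf X),\qquad r_n^2=E_1\!\int(\hat\pi_S-\pi_S)^2ds+E_1\!\int(\hat\pi_D-\pi_D)^2d\lambda,$$
$$v_n=\|\hat\mu_0-\mu_0\|_2,\qquad w_n=\|\hat\pi_A-\pi_A\|_2.$$

**Theorem 3 (Uniform Multiple Robustness).** *Under Assumptions 2 and 6, for $\gamma>1/2$,*
$$\sup_{U\in\mathcal U_\gamma}|\hat\Psi(U)-\Psi(U)|=O_p\big(n^{-1/2}+r_ns_n+v_nw_n\big).$$

The proof is in Web Appendix C. Uniform consistency therefore needs only one consistent fit among $\mu_1$ and the pair $(\pi_S,\pi_D)$, and one among $\mu_0$ and $\pi_A$. A correct model for $\pi_S$ also determines $\pi_D$.

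### 2.4 Uncertainty Quantification

We use a multiplier bootstrap, as Kennedy (2019) does for a one-parameter family. With independent random signs $\xi_i$, define
$$\mathbb G_n^*(U)=\frac{\sqrt n}{\sum_iA_i}\sum_i\xi_i\{\hat g_U(O_i)-A_i\hat\Psi(U)\}.$$

**Theorem 4 (Simultaneous Efficient Inference).** *In the setting of Theorem 3, suppose that $r_n,s_n,v_n,w_n=o_p(1)$ and $r_ns_n+v_nw_n=o_p(n^{-1/2})$. Then*
$$\sqrt n(\hat\Psi-\Psi)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal U_\gamma),$$
*where $\mathbb G$ is a tight centered Gaussian process with covariance $E[\phi_U\phi_{U'}]$. Conditionally on the data, $\mathbb G_n^*$ converges weakly to $\mathbb G$ in probability.*

The proof is in Web Appendix D. Fix a family $\mathcal V\subset\mathcal U_\gamma$ on which $\mathbb G$ is not identically zero. Let $\hat z$ be the conditional 95th percentile of $\sup_{\mathcal V}|\mathbb G_n^*|$. The norm of a nondegenerate tight centered Gaussian process has a continuous distribution. Hence the band $\hat\Psi(U)\pm\hat z/\sqrt n$ covers all of $\mathcal V$ with probability tending to 0.95. It covers the effects themselves, whereas the pointwise intervals of HLM concern a smoothed curve.

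## 3 Optimal Rates

We next show that the threshold $\gamma=1/2$ and the need for some regularity of $\pi_S$ are features of the problem, whatever estimator is used.

Call the law of $(\mathbf X,A,AS)$ the *design*. Fix $\beta\ge1$ and $K\ge1$. Consider all outcome laws with $|\Delta Y|\le K$ and with every $\mu_1(\cdot,\mathbf x)$ in the Hölder ball of order $\beta$ and radius $K$. For a family of maps $\mathcal U$, let
$$\mathcal R_n(\mathcal U)=\inf_{\tilde\Psi}\ \sup_{\text{outcome laws}}\ E\sup_{U\in\mathcal U}|\tilde\Psi(U)-\Psi(U)|,$$
where the estimator may use the true design.

**Theorem 5 (Minimax Rates).** *Let $L\ge15(1+R)^2$.*

*(a) For every design satisfying Assumptions 2 and 6(ii),*
$$\mathcal R_n(\mathcal U_\gamma^0)\asymp\begin{cases}n^{-1/2},&\gamma>1/2,\\ n^{-1/2}\log n,&\gamma=1/2,\\ n^{-(\beta+\gamma)/(2\beta+1)},&\gamma<1/2.\end{cases}$$
*The first line also holds for $\mathcal U_\gamma$.*

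*(b) Let $\gamma>1/2$, and replace Assumption 6(ii) by $\pi_S\le K$. Then $\mathcal R_n(\mathcal U_\gamma)\le C\sqrt{\log n/n}$ uniformly over designs. The supremum over designs has exactly this order when $\mathbb S$ is the unit square, $U_0$ is its complement, $R=1/4$, $\epsilon\le1/8$ and $K\ge6$.*

The proof is in Web Appendix E. The threshold does not depend on $\beta$, so no finite amount of smoothness in the curve restores the parametric rate at dimension $3/2$ or above. At the threshold the loss is a full factor $\log n$, because one map can collect the errors from about $\log n$ different distance scales.

## 4 Application to the Design of Excise Tax Zones

Suppose a city is choosing which neighboring areas to bring under its tax and which tolls to charge. Let $\mathcal V\subset\mathcal U_1$ be the admissible maps. Let $\Gamma(U)$ be any known cost, and let $W(U)=AMT(U)-\Gamma(U)$ be bounded above.

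**Corollary (Choosing a Border).** *Suppose Assumptions 1–6 hold, and $\hat U$ maximizes $\hat\Psi-\Gamma$ over $\mathcal V$ to within $n^{-1/2}$. Then*
$$\sup_{U\in\mathcal V}W(U)-W(\hat U)=O_p(n^{-1/2}+r_ns_n+v_nw_n).$$

*Proof.* The left side is at most $2\sup_{\mathcal V}|\hat\Psi-\Psi|+n^{-1/2}$, and Theorem 3 applies. ∎

Under the conditions of Section 2.4, the band also covers $AMT(\hat U)$ with asymptotic probability at least 0.95, however $\hat U$ was selected from $\mathcal V$.

For example, $N$ surrounding municipalities generate $2^N$ possible coalitions. A union bound over them gives an error of order $\sqrt{N/n}$. The bound above does not depend on $N$, and it is unchanged when every outlet also has its own toll.

## 5 Discussion

The slow rate for a distance effect curve comes from giving all stores the same exposure. Borders and tolls spread exposures out in a way that is controlled uniformly, and so their effects can be learned together at the parametric rate.

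There are several limitations. Assumption 5 requires an extra mile to matter equally for comparable stores in different parts of the city, and Theorem 1 shows that formula (2) needs this. Tolls must be convertible into distance. The estimand concerns the currently taxed stores, and does not include stores that an enlargement would newly tax. Like HLM, we assume independent units. The method needs store coordinates, whereas their analysis used zip code centroids, and we report no simulations or data analysis. Finally, we do not address how to compute suprema efficiently over very large families of maps.

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Balkus, S., Delaney, S. and Hejazi, N. (2024). The causal effects of modified treatment policies under network interference. arXiv:2412.02105.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

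Díaz, I. and Hejazi, N. (2020). Causal mediation analysis for stochastic interventions. *JRSS B* 82.

Díaz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68.

Dudley, R. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* 15.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Stat. Med.* 32.

Hettinger, G., Lee, Y. and Mitra, N. (2024a). Multiply robust difference-in-differences estimation of causal effect curves for continuous exposures. arXiv:2401.14355.

Hettinger, G., Lee, Y. and Mitra, N. (2024b). A causal framework for evaluating drivers of policy effect heterogeneity using difference-in-differences. arXiv:2408.16670.

Jetsupphasuk, M., Fang, C., Li, D. and Hudgens, M. (2025). Difference-in-differences with stochastic policy shifts of a continuous treatment. arXiv:2512.00296.

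Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kennedy, E. (2019). Nonparametric causal effects based on incremental propensity score interventions. *JASA* 114.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Math. Nachr.* 5.

Lee, Y., Hettinger, G. and Mitra, N. (2023). Policy effect evaluation under counterfactual neighborhood interventions in the presence of spillover. Preprint.

Pollmann, M. (2020). Causal inference for spatial treatments. arXiv:2011.00373.

Rataj, J. and Winter, S. (2010). On volume and surface area of parallel sets. *Indiana Univ. Math. J.* 59.

Sant'Anna, P. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *J. Econometrics* 219.

Stachó, L. (1976). On the volume function of parallel sets. *Acta Sci. Math. (Szeged)* 38.

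Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer. Cited as VW.

## Web Appendix A: Proof of Theorem 1

Consistency and Assumption 4 give $\mu_1(\delta,\mathbf x)=E_1[\kappa(\delta,S,\mathbf x)\mid\mathbf X=\mathbf x]$, and we use this Lipschitz version of $\mu_1$. Fix $\mathbf x$, let $Q$ be the conditional law of $S$, and set $\zeta(\delta,s)=\kappa(\delta,s,\mathbf x)-\mu_1(\delta,\mathbf x)$. Then $\int\zeta(\delta,s)\,dQ=0$ for every $\delta$. By Assumption 3, identity (2) is equivalent to
$$\int\zeta(d_U(s),s)\,dQ(s)=0.\tag{A1}$$
Under Assumption 5, $\zeta$ does not depend on $\delta$, and (A1) follows.

For the converse we adapt the uniqueness argument in Choquet's theorem on random sets. For almost every $\mathbf x$, (A1) holds simultaneously for all toll-free maps with rational outlets. On $(0,R)\times\mathbb S$, define a finite signed measure and a family of sets by
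$$d\nu=\partial_\delta\zeta(\delta,s)\,d\delta\,dQ(s),\qquad H_u=\{(\delta,s):|s-u|<\delta\}.$$
Then
$$\nu\Big(\bigcup_{u\in U}H_u\Big)=\int\{\zeta(R,s)-\zeta(d_U(s),s)\}\,dQ=0.$$
By inclusion–exclusion, $\nu$ vanishes on finite intersections of the sets $H_u$, $u\in\mathbb Q^2$. These sets cover the space, so $\nu$ also has total mass zero.

Distinct open discs differ at a rational point. The countable family $\{H_u\}$ therefore separates points, and so generates the Borel $\sigma$-field. The $\pi$–$\lambda$ theorem gives $\nu=0$. Thus $\zeta(\cdot,s)$ is constant for $Q$-almost every $s$, which is Assumption 5. ∎

For any observed law with Lipschitz $\mu_1$, the choice
$$\kappa(\delta,S,\mathbf X)=\mu_1(\delta,\mathbf X)+E_1[\Delta Y\mid S,\mathbf X]-\mu_1(D,\mathbf X)$$
is consistent with the data and satisfies Assumptions 4 and 5. This justifies the remark after Theorem 1.

## Web Appendix B: Proof of Theorem 2

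(i) Let $s\in V_u$, and let $s'$ lie on the segment from $u$ to $s$. For any outlet $u'$,
$$|s'-u|+c_u=|s-u|+c_u-|s-s'|\le|s-u'|+c_{u'}-|s-s'|\le|s'-u'|+c_{u'}.$$
So $V_u$ is star-shaped about $u$. Two cells meet within a level set of $|s-u|-|s-u'|$, which has area zero. Polar coordinates about each outlet now give, for bounded measurable $f$,
$$\int_{\{d_U<R\}}f(d_U(s))\,\pi_S(s\mid\mathbf x)\,ds=\int\!\!\int_a^bf(r+c_u)\,q_j(u+r\omega,\mathbf x)\,r\,dr\,dM_U.$$
Substituting $\delta=r+c_u$ proves (3). The calculation does not require $\pi_S$ to integrate to one, so it also applies to $\hat\pi_S$.

(ii) Fix $j$, and consider its rays with $t<b\le2t$. The points $u+r\omega$ with $0<r<t$ lie in $V_u$. They therefore fill a set of area $t^2/2$ times the $M_U$-measure of these rays.

Each such point is within $t$ of $U$ and within $2t$ of $\mathbb S$. By (1), those inside $\mathbb S$ have area at most $Lt^\gamma$. Those outside have area at most
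$$\sum_{j'}\{2t\operatorname{perimeter}(\mathbb S_{j'})+4\pi t^2\}\le Ct^\gamma.$$
Dividing by $t^2/2$ and summing over $j$ proves (4).

(iii) Differentiate $\Psi(U)$ along a submodel with bounded score $\dot l$. The change in the law of $(S,\mathbf X)$ given $A=1$ contributes
$$E\big[A\{\mu_1(d_U(S),\mathbf X)-\mu_0(\mathbf X)-\Psi(U)\}\dot l\,\big]/p.$$
The derivative of $\mu_1(\delta,\mathbf x)$ is $E_1[(\Delta Y-\mu_1)\dot l\mid D=\delta,\mathbf X=\mathbf x]$. Integrating it against $\pi_U$ contributes $E[A(\pi_U/\pi_D)(\Delta Y-\mu_1)\dot l\,]/p$. Similarly, $\mu_0$ contributes $-E[(1-A)\pi_A(1-\pi_A)^{-1}(\Delta Y-\mu_0)\dot l\,]/p$.

The sum is $E[\phi_U\dot l\,]$. The function $\phi_U$ is bounded and centered, so it is the unique gradient in the nonparametric model. ∎

## Web Appendix C: Proof of Theorem 3

Write $\mathbb G_n=\sqrt n(P_n-P)$. Expectations of suprema are outer expectations. We use three standard results.

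**(T1)** Suppose $\mathcal F$ is bounded by $B$, its $L_2(Q)$ covering numbers at radius $\eta B$ are at most $(H/\eta)^v$ for all $Q$ and $\eta\le1$, with $H\ge3$, and $\sup_{\mathcal F}Pf^2\le\sigma^2\le B^2$. Then
$$E\|\mathbb G_n\|_{\mathcal F}\le C_v\big\{\sigma\sqrt{\log(HB/\sigma)}+Bn^{-1/2}\log(HB/\sigma)\big\}$$
(Chernozhukov et al., 2014, Corollary 5.1).

**(T2)** If the same covering bound holds at radius $\eta\|F\|_{Q,2}$ for a square-integrable envelope $F$, then $\mathcal F$ is Donsker and $E\|\mathbb G_n\|_{\mathcal F}\le C_{H,v}\|F\|_2$ (VW, Theorems 2.5.2 and 2.14.1).

**(T3)** A class bounded by $B$ with finite bracketing integral $J$ is Donsker. If $\sup Pf^2<\sigma^2$, then $E\|\mathbb G_n\|_{\mathcal F}\le CJ(\sigma)\{1+BJ(\sigma)/(\sigma^2\sqrt n)\}$ (van der Vaart, 1998, Theorem 19.5 and Lemma 19.36).

For $m\ge1$, let $\pi_{U,m}$ be the part of (3) due to rays with $t_m<b\le2t_m$. Let $\pi_{U,0}$ be the part at $\delta=R$.

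**Lemma C1 (Weights).** *Let $e(O)$ be bounded and vanish when $A=0$. For each $m$, the class $\{\pi_{U,m}(D\mid\mathbf X)e:U\in\mathcal U_\gamma\}$ is Donsker. With $t=t_m$, and with $C$ not depending on $\Lambda$ or $m$,*
$$E\sup_U|\mathbb G_n(\pi_{U,m}e)|\le C\big\{t^{\gamma-1/2}\sqrt{\log(C\Lambda/t)}+t^{\gamma-1}n^{-1/2}\log(C\Lambda/t)\big\}.\tag{C1}$$

*Proof.* Let $m\ge1$. Every $k_\rho e$ at this scale belongs to the class $\mathcal F_t$ of functions
$$(D-c)\,1\{D\in I\}\,q_j(z+D\omega,\mathbf X)\,e.$$
Here $c\in[0,R]$, $I$ is an interval in $[c,c+2t]\cap[0,R)$, $|\omega|=1$ and $\operatorname{dist}(z,\mathbb S)\le R$. To see this, take $z=u-c_u\omega$.

The functions $(\delta-c)1\{\delta\in I\}$ form a VC-subgraph class of bounded index, bounded by $2t$. The functions $q_j(z+\delta\omega,\mathbf x)$ have sup-norm covering numbers at most $(C\Lambda/\eta)^{3/\alpha}$. So (T1) applies to $\mathcal F_t$ with $B=Ct$ and $H=C\Lambda$. Since $\pi_D\le K$, we may take $\sigma^2=Ct^3$.

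By Fubini's theorem,
$$\mathbb G_n(\pi_{U,m}e)=\int_{\{t<b\le2t\}}\mathbb G_n(k_\rho e)\,dM_U.$$
By (4), this is at most $Ct^{\gamma-2}\|\mathbb G_n\|_{\mathcal F_t}$ in absolute value for every $U$, which gives (C1). The same identity expresses the process indexed by $U$ as a bounded linear image of the process on the Donsker class $\mathcal F_t$. The Donsker claim follows by continuous mapping.

For $m=0$, the function $\pi_{U,0}e$ is a mixture of the functions $1\{D=R\}q_j(s,\mathbf X)e$, $s\in\mathbb S_j$, with mass at most $\operatorname{area}(\mathbb S)$. The same argument applies. ∎

For fixed $\Lambda$ and $m\le m_n$, we have $n^{-1/2}\le Ct_m^{1/2}$. The bound (C1) is then at most
$$C(m+1)\,t_m^{\gamma-1/2},\tag{C2}$$
which is summable when $\gamma>1/2$.

**Lemma C2 (Exposures).** *For small $\eta$, the class $\{d_U:U\in\mathcal U_\gamma\}$ has sup-norm entropy at most $C\eta^{-2+\gamma/2}$ on $\mathbb S$.*

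*Proof.* Cover $\mathbb S$ by the $O(t^{-2})$ grid squares of side $t=\sqrt\eta$ that meet it. Call a square *near* if it is within $t$ of $U$. Points of near squares are within $3t$ of $U$ and within $2t$ of $\mathbb S$. As in the proof of (4), there are at most $Ct^{\gamma-2}$ near squares.

Recording the type of each square and, to accuracy $\eta$, the value of $d_U$ at its center $s_0$ costs entropy $Ct^{-2}\log(1/\eta)$. On a near square, $d_U$ is 1-Lipschitz, which costs a further $C(t/\eta)^2$ (VW, Theorem 2.7.1).

On any other square, each function $|s-u|$ has Hessian at most $t^{-1}$ times the identity. Hence $d_U(s)-|s-s_0|^2/(2t)$ is concave and 2-Lipschitz there. After rescaling, Bronshtein's bound for Lipschitz convex functions in the plane gives a cost of $Ct/\eta$ (VW, Corollary 2.7.10). The total is
$$C\{t^{-2}\log(1/\eta)+t^\gamma\eta^{-2}+(t\eta)^{-1}\}\le C\eta^{-2+\gamma/2}.\qquad∎$$

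It follows that (T3) applies to $\{Af(d_U(S),\mathbf X):U\in\mathcal U_\gamma\}$, with constants uniform over functions $f$ that are bounded by $2K$ and $2K$-Lipschitz in $\delta$.

*Proof of Theorem 3.* We work within one fold, conditionally on the others. We have
$$\hat\Psi(U)-\Psi(U)=P_n\{\hat g_U-A\Psi(U)\}/P_nA.$$
By (C2) and Lemma C2, $E\sup_U|\mathbb G_n\{\hat g_U-A\Psi(U)\}|\le C$.

For the bias, put $\vartheta=\hat\mu_1-\mu_1$. Taking conditional expectations gives
$$P\hat g_U-p\Psi(U)=p(B_1+B_2+B_3)+E\Big[\frac{(\mu_0-\hat\mu_0)(\pi_A-\hat\pi_A)}{1-\hat\pi_A}\Big],$$
where
$$B_1=E_1\!\int\vartheta\,(\pi_U-\hat\pi_U)\,d\lambda,\qquad B_2=E_1\!\int\vartheta\,(\hat\pi_U-\hat\pi_U^{[m_n]})\,d\lambda,$$
$$B_3=E_1\!\int\vartheta\,\hat\pi_U^{[m_n]}\,\frac{\hat\pi_D-\pi_D}{\hat\pi_D}\,d\lambda.$$
The control term is at most $Cv_nw_n$ in absolute value. By (3) and Cauchy–Schwarz,
$$|B_1|=\Big|\int_{\mathbb S}E_1\big[\vartheta(d_U(s),\mathbf X)\,(\pi_S-\hat\pi_S)(s\mid\mathbf X)\big]ds\Big|\le Cs_nr_n.$$
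By (4), $|B_2|\le C\sum_{m>m_n}t_m^{\gamma-2}t_m^2\le Cn^{-\gamma}$.

Finally, let $\ell_U(\delta)$ be (3) with every $q_j$ replaced by 1. Then $\hat\pi_U^{[m_n]}\le K\ell_U$, and Minkowski's inequality gives
$$\|\ell_U\|_{L_2(\lambda)}\le C+C\sum_{m\ge1}t_m^{\gamma-2}t_m^{3/2}\le C.$$
Applying Cauchy–Schwarz first in $\mathbf X$ and then in $\delta$ gives $|B_3|\le Cs_nr_n$. Therefore
$$\sup_U|P\hat g_U-p\Psi(U)|\le C(n^{-\gamma}+r_ns_n+v_nw_n),\tag{C3}$$
and the theorem follows. ∎

## Web Appendix D: Proof of Theorem 4

We first show that, for fixed $m$,
$$\sup_U|\mathbb G_n(\hat g_U^{[m]}-g_U^{[m]})|=o_p(1).\tag{D1}$$
Let $T(\mathbf x)=\max_j\sup_{s\in\mathbb S_j}|\hat q_j-q_j|(s,\mathbf x)$. If $T(\mathbf x)>y$, the Hölder condition makes the difference exceed $y/2$ on the intersection of some $\mathbb S_j$ with a disc of radius $(y/4\Lambda)^{1/\alpha}$ centered in it. The area of this intersection is bounded below in terms of $y$. Markov's inequality gives $P(T>y\mid A=1)\le C_yr_n^2$. Since $T$ is bounded, $E_1T^2=o_p(1)$.

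Let $e=A(\Delta Y-\mu_1)/\pi_D$, and let $\hat e$ be its fitted version. For every ray,
$$|\hat k_\rho\hat e-k_\rho e|\le C(AT+|\hat e-e|),$$
and the right side has $L_2$ norm $o_p(1)$. The same holds for the functions at $\delta=R$. These differences satisfy the covering bound in (T1). Apply (T1) with fixed $\sigma$, then let $n\to\infty$ and $\sigma\to0$. The mixture argument of Lemma C1 then handles the weighted term in (D1).

For the regression term, $E_1\vartheta(d_U(S),\mathbf X)^2\le Cs_n^2$ uniformly in $U$, and (T3) applies in the same way. The remaining terms do not depend on $U$ and are handled by Chebyshev's inequality. This proves (D1).

Combining (D1), (C2) and (C3), for every fixed $m$ we have, uniformly in $U$,
$$\sqrt n\{\hat\Psi(U)-\Psi(U)\}=\mathbb G_n\phi_U^{[m]}+o_p(1)+Z_{n,m}(U),\tag{D2}$$
where
$$E\sup_U|Z_{n,m}(U)|\le\tau_m:=C\sum_{l>m}(l+1)t_l^{\gamma-1/2}\longrightarrow0\quad(m\to\infty).$$
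By Lemmas C1 and C2, $\mathbb G_n\phi^{[m]}$ converges to a tight Gaussian process $\mathbb G^{[m]}$. The left side of (D2) is thus approximated arbitrarily well by asymptotically tight sequences, and so is asymptotically tight. Its finite-dimensional limits are as stated because $\|\phi_U^{[m]}-\phi_U\|_2\to0$. This proves the first claim. It also shows that the bounded-Lipschitz distance between $\mathbb G^{[m]}$ and $\mathbb G$ is at most $\tau_m$.

Multiplication by $\xi$ centers every function and preserves all the entropy and moment bounds used above. Together with the uniform consistency of $\hat\Psi$, this shows that $\mathbb G_n^*$ satisfies (D2) with leading term $n^{-1/2}\sum_i\xi_i\phi_U^{[m]}(O_i)$. For a Donsker class, this term converges conditionally to $\mathbb G^{[m]}$ in probability (VW, Theorem 2.9.6). The expected conditional bounded-Lipschitz distance from $\mathbb G_n^*$ to $\mathbb G$ therefore has limit superior at most $2\tau_m$. Letting $m\to\infty$ completes the proof. ∎

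## Web Appendix E: Proof of Theorem 5

### Upper bounds

With the design known, put $e=A\Delta Y/\{p\pi_D(D\mid\mathbf X)\}$. For a weight $\tilde\pi_U$, consider
$$\tilde\Psi(U)=P_n(\tilde\pi_Ue)-P_n\frac{(1-A)\pi_A\Delta Y}{p(1-\pi_A)}.$$
The second term estimates $E_1\mu_0$ with expected error $O(n^{-1/2})$. The first has mean $E_1\int\mu_1\tilde\pi_U\,d\lambda$.

**Case $\gamma>1/2$.** Take $\tilde\pi_U=\pi_U^{[m_n]}$. The bias is $O(n^{-\gamma})$, as for $B_2$, and (C2) bounds the stochastic error by $Cn^{-1/2}$.

**Case $\gamma\le1/2$, without tolls.** Choose a scale $h=t_m\asymp n^{-1/(2\beta+1)}$. Let $\chi_l$ be an orthonormal basis in $L_2[0,1]$ of the polynomials of degree less than $\lceil\beta\rceil$. Set $\tilde\pi_U=\pi_U$ for $\delta>h$. For $\delta\le h$, set
$$\tilde\pi_U(\delta\mid\mathbf x)=\frac1h\sum_l\chi_l(\delta/h)\int_{\{d_U\le h\}}\chi_l(d_U(s)/h)\,\pi_S(s\mid\mathbf x)\,ds.$$
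In the mean, this replaces $\mu_1$ on $[0,h]$ by its polynomial projection, whose uniform error is $O(h^\beta)$. By (1), the bias is $O(h^{\beta+\gamma})$.

The part of $\tilde\pi_Ue$ on $\{D\le h\}$ is a signed mixture, of mass $O(h^{\gamma-1})$, of the functions $\chi_l(D/h)1\{D\le h\}q_j(s,\mathbf X)e$. These have an envelope of $L_2$ norm $O(h^{1/2})$.

The part on $\{h<D<R\}$ uses only rays with $b>h$. Without tolls, the rays at scale $t$ have the common envelope $CtA\,1\{D\le2t,\,D<R\}$, of norm $O(t^{3/2})$. Applying (T2) to each of these classes, and using (4), bounds the risk by
$$Ch^{\beta+\gamma}+Cn^{-1/2}\sum_{l\le m}t_l^{\gamma-1/2}.$$
This is $O(n^{-1/2}\log n)$ when $\gamma=1/2$, and $O(n^{-(\beta+\gamma)/(2\beta+1)})$ when $\gamma<1/2$.

**Part (b).** When $S\in\mathbb S_j$, put $S'=(1-1/n)S+Z_j/n$. Here $Z_j$ is independent of the data and has a fixed smooth density supported in $\mathbb S_j$. By convexity, $S'\in\mathbb S_j$. For $n\ge2$, its conditional density satisfies Assumption 6(ii) with bound $4K$, $\alpha=1$ and $\Lambda=Cn^3$.

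Use this density to form $\pi_U^{[m_n]}$. Since $s\mapsto\mu_1(d_U(s),\mathbf x)$ is $K$-Lipschitz, the extra bias is $O(1/n)$. Summing (C1) over $m\le m_n$ bounds the stochastic error by
$$Cn^{-1/2}\big(\sqrt{\log n}+n^{1/2-\gamma}\log^2n\big)\le C\sqrt{\log n/n}.$$

### Lower bounds

We use the two-point, Assouad and Fano methods (Tsybakov, 2009, Chapter 2). Take $\Delta Y\in\{-1,1\}$ with conditional mean $A\mu_1(D,\mathbf X)$, where $|\mu_1|\le1/2$. The Kullback–Leibler divergence between two such samples is at most
$$2Kn\,E_1\!\int(\mu_1-\mu_1')^2\,d\lambda.\tag{E1}$$
Let $c_0>0$ be a small constant. Let $\psi\ge0$ be a nonzero smooth function supported in $(1/4,1/2)$.

In part (a), the marginal density of $S$ among the treated is continuous inside each polygon. So there is a disc $\mathbb B\subset\mathbb S$ on which it lies in $[f_0,2f_0]$ for some $f_0>0$. All grids below are placed near the center of $\mathbb B$, and $n$ is large.

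**Case $\gamma>1/2$.** Compare $\mu_1=0$ with $\mu_1=c_0n^{-1/2}$. The divergence is bounded, and every $\Psi(U)$ changes by $c_0n^{-1/2}$.

**Case $\gamma<1/2$.** Let $h=n^{-1/(2\beta+1)}$, and compare $\mu_1=0$ with $\mu_1=c_0h^\beta\psi(\delta/h)$. Both lie in the Hölder ball, and (E1) is $O(c_0^2)$.

Let $U$ be an $N\times N$ square grid of mesh $h$, where $N=\lfloor h^{\gamma/2-1}\rfloor$. Its $t$-neighborhood has area at most $\pi N^2t^2\le\pi t^\gamma$ for $t\le h$. For $t>h$, the area is at most $(Nh+2t)^2\le2t^\gamma+8t^2$. Hence $U\in\mathcal U_\gamma^0$.

The discs of radius $h/2$ about the outlets are disjoint. The two values of $\Psi(U)$ therefore differ by at least a constant times $h^\beta N^2h^2\asymp h^{\beta+\gamma}$.

**Case $\gamma=1/2$.** Put $N=\lfloor(4\beta+2)^{-1}\log_{16}n\rfloor$. For $N\le i\le2N$, define
$$h_i=16^{-i},\qquad\psi_i(\delta)=c_0(nh_i)^{-1/2}\psi(\delta/h_i).$$
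These functions have disjoint supports, and $(nh_i)^{-1/2}\le h_i^\beta$. So $\mu_\sigma=\sum_i\sigma_i\psi_i$ lies in the Hölder ball for every $\sigma\in\{0,1\}^{N+1}$. Changing one coordinate of $\sigma$ gives divergence $O(c_0^2)$.

For $N\le l\le2N$, let $G_l$ be an $8^l\times8^l$ grid of mesh $h_l$, so that its side is less than $2^{-l}$. Place these grids in a row with gaps $2^{-N}$. The configuration has diameter $O(N2^{-N})$. For a set $I$ of indices, let $U_I=\bigcup_{l\in I}G_l$.

For $t\le1/(N+1)$, the $t$-neighborhood of $U_I$ has area at most
$$\sum_{l:h_l\ge t}\pi64^lt^2+\sum_{l:h_l<t}(2^{-l}+2t)^2\le4t^{1/2}+3t^{1/2}+8(N+1)t^2\le15t^{1/2}.$$
For larger $t$, the diameter of the configuration is less than $t$, and the area is at most $4\pi t^2$. Thus every $U_I$ belongs to $\mathcal U^0_{1/2}$.

Let $H_{il}=E_1\psi_i(d_{G_l}(S))\ge0$. The $h_N/2$-neighborhoods of the grids are disjoint, so
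$$\Psi_\sigma(U_I)=\sum_{l\in I}\sum_i\sigma_iH_{il}.$$
Put $c_1=2\pi c_0f_0\int r\psi(r)\,dr$. For $l\le i$, integrating over $64^l$ disjoint discs gives
$$c_1\,64^{\,l-i}\le\sqrt n\,H_{il}\le2c_1\,64^{\,l-i}.$$
For $l>i$, every point in the convex hull of $G_l$ is within $h_i/4$ of $G_l$. The integrand is then supported on an outer frame of area at most $3h_i2^{-N}$, and so $\sqrt nH_{il}\le C2^{-N}$. Consequently
$$\sqrt n\Big(H_{ii}-\sum_{l\ne i}H_{il}\Big)\ge c_1\Big(1-\frac2{63}\Big)-CN2^{-N}\ge\frac{c_1}2.$$
For two vectors $\sigma,\sigma'$, choose $I$ to collect either the positive or the negative terms in the sum over $l$. This gives
$$\sup_I|\Psi_\sigma(U_I)-\Psi_{\sigma'}(U_I)|\ge\frac12\sum_l\Big|\sum_i(\sigma_i-\sigma_i')H_{il}\Big|\ge\frac{c_1}{4\sqrt n}\sum_i|\sigma_i-\sigma_i'|.$$
Given any estimator, select the nearest $\Psi_\sigma$ in this norm, which at most doubles the error. By Assouad's lemma, the expected Hamming error of the selected $\sigma$ is at least a constant times $N$. The risk is therefore at least a constant times $n^{-1/2}\log n$.

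**Part (b).** Let $N=\lfloor n^{1/(4\beta)}\rfloor$. Take $X$ uniform on $\{1,\dots,N\}$, $\pi_A=1/2$, and
$$\pi_S(s\mid x)=1+\tfrac12\cos(2\pi xs_1)$$
on the unit square. Then $1/8\le\pi_D\le6$, so Assumption 2 holds. For integers $0\le k\le N/8$, let
$$\mu^{(k)}(\delta,x)=a_n\psi(2\delta)\cos\{2\pi x(\delta-k/N)\},\qquad a_n=c_0\sqrt{\log n/n}.$$
The Hölder norms are $O(a_nN^\beta)=o(1)$. By (E1), the pairwise divergences are $O(c_0^2\log n)$.

For $0\le l\le N/8$, let $B_l$ be the segment $\{-l/N\}\times[0,1]$. Its finite subsets lie in $\mathcal U_\gamma^0$ and approximate its exposure $\min(R,s_1+l/N)$ uniformly. It may therefore be included in the supremum defining the risk.

Fourier coefficients of $\psi$ at frequency $x$ are $O(x^{-2})$, and $EX^{-2}=O(1/N)$. The product formula for cosines gives, uniformly in $k$ and $l$,
$$\Psi^{(k)}(B_l)=\frac{a_n}4\Big(\int\psi(2\delta)\,d\delta\Big)E\cos\{2\pi X(k-l)/N\}+O(a_n/N).$$
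The expectation equals $1\{k=l\}$. We thus have at least $N/8$ hypotheses whose targets are separated by a constant times $a_n$ in the supremum norm. Since $\log N\asymp\log n$, Fano's inequality with small $c_0$ gives a risk of order at least $a_n$. ∎
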